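# Gain Thresholds for Distributed Continuous-Time Optimization on SO(3) over Connected Interaction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on SO(3) that minimize a sum of local costs using gradient descent and signum coupling with fixed gains $\gamma$ and $\alpha$. Wang and Ren proved finite-time consensus and exponential optimization on trees when $\alpha/\gamma>nM/2$, where $n$ is the number of agents and $M$ bounds the local gradients. They left open both general graphs and the optimality of this condition. With the same assumptions on the costs, we prove convergence on every connected weighted graph and every operating ball of radius $\rho<\pi/2$. Our condition is $\alpha/\gamma>\kappa M/\delta$, where $\delta$ is the minimum density of the graph. Here $\kappa=1$ if the graph is a tree or $\rho\le\pi/4$, and $\kappa=7/6$ otherwise. On every graph, consensus can be lost when $\alpha/\gamma<M/\delta$. The threshold is therefore exact whenever $\kappa=1$, and always within a factor $7/6$ of optimal. We also prove uniqueness of Filippov solutions and give explicit settling times.

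## I. Introduction

Rigid bodies that must share an attitude often have different preferences about what that attitude should be. If each preference is a cost on SO(3), the network has to reach agreement and minimize the total cost using only local gradients and relative rotations.

In Euclidean space, Lin, Ren and Farrell [2] combined signum coupling with gradient descent for this purpose. The strength of such coupling is governed by graph cuts. Ben-Ameur, Bianchi and Jakubowicz [3] used cuts to describe when a total variation penalty enforces consensus. Coraggio, DeLellis and di Bernardo [4] introduced the minimum density $\delta$ and obtained a sufficient synchronization gain proportional to $1/\delta$ for componentwise signum coupling.

On manifolds, finite-time agreement without costs is studied in [5], [6], and in [7] for the total variation flow on a continuum. Sahinoglu, Cai and Shahrampour [8] recently proved linear convergence of a discrete-time gradient-tracking method on connected graphs. That method exchanges auxiliary variables, reaches agreement asymptotically, and assumes that the iterates stay in a convex ball.

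The closest work is that of Wang and Ren [1], whose protocol and cost assumptions we adopt. On unit-weight trees they prove invariance of the operating ball and, for $\alpha/\gamma>nM/2$, finite-time consensus followed by exponential convergence. Their key estimate uses the leaves of the tree. With cycles, the signum forces can cancel, and positive curvature increases the cancellation. Indeed, once $\rho>\pi/2$ the cancellation can be complete (Remark 2).

*This paper makes three contributions.*

(i) We construct a metric on a spherical cap that is a nonnegative combination of cuts and bounds the dissipation of the coupling from below. It shows that, away from consensus, small net forces require a sparse cut; see Lemmas 3–5.

(ii) We extend the theorem of [1] to all connected weighted graphs on the full range $\rho<\pi/2$, with a smaller gain and with uniqueness of solutions; see Theorem 1(i)–(iii). The required gain ratio is bounded independently of $n$ on stars, hypercubes and expanders.

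(iii) We prove lower bounds on the gain for every graph; see Theorem 1(iv) and Theorem 2. They determine the optimal gain on trees, which answers the question in [1, Remark 3], and on all graphs when $\rho\le\pi/4$.

Section VI evaluates the thresholds on standard networks.

## II. Preliminaries

### A. Geometry of SO(3)

Give SO(3) the bi-invariant metric for which $d(R,Q)$ is the rotation angle of $R^\top Q$. When $d(R_i,R_j)<\pi$, put $e_{ij}:=(\log(R_i^\top R_j))^\vee=-e_{ji}$. Let $\operatorname{sgn}(e):=e/\|e\|$, with $\operatorname{sgn}(0):=0$. Under the kinematics $\dot R_i=R_i\omega_i^\wedge$, the first-variation formula reads

$$\tfrac{d}{dt}\,d(R_i,R_j)=\operatorname{sgn}(e_{ij})^\top(\omega_j-\omega_i)\qquad(e_{ij}\neq0).\tag{1}$$

We also use the unit quaternions $\mathbb S^3\subset\mathbb R^4$, with angular distance $\vartheta$. The covering $\mathbb S^3\to\mathrm{SO}(3)$ doubles lengths. Fix a rotation $R_c$ and a lift $c$ of it. Each $R_i$ with $d(R_i,R_c)<\pi/2$ has a unique lift $q_i$ with $\vartheta(q_i,c)<\pi/4$, and

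$$\vartheta_{ij}:=\vartheta(q_i,q_j)=\tfrac12d(R_i,R_j).$$

Identify $\mathbb R^3$ with the pure quaternions, so that $\xi\mapsto q\xi$ is an isometry onto $q^\perp$. Then $\dot q_i=\frac12q_i\omega_i$. Since $q_j=q_i\exp(e_{ij}/2)$,

$$q_i\operatorname{sgn}(e_{ij})=\frac{q_j-\cos\vartheta_{ij}\,q_i}{\sin\vartheta_{ij}}\qquad(e_{ij}\ne0).\tag{2}$$

### B. Strong convexity

Gradients $\nabla f(R)\in\mathbb R^3$ are expressed in body coordinates. If $\operatorname{Hess}F\succeq\mu_FI$ on a geodesically convex ball and $F$ has an interior minimizer $R^*$, then on that ball

$$\nabla F(R)^\top(\log(R^\top R^*))^\vee\le-\mu_F\,d^2(R,R^*).\tag{3}$$

In particular, $\|\nabla F(R)\|\ge\mu_Fd(R,R^*)$. A function $\varphi(r)$ of $r=d(R,R_c)\in(0,\pi)$ has Hessian eigenvalues $\varphi''(r)$ and $\frac12\varphi'(r)\cot\frac r2$.

### C. Graph cuts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n\ge2$ vertices, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ elsewhere. Sums over $\mathcal E$ count each edge once. A *cut* is a nonempty proper subset $S\subset\mathcal V$, and its weight is $a(S):=\sum_{i\in S,j\notin S}a_{ij}$. Put $\delta_S:=n\,a(S)/(2|S||S^c|)$ and

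$$\delta:=\min_S\delta_S,\qquad h:=\min_S\frac{a(S)}{\min\{|S|,|S^c|\}},\qquad\lambda:=\min_Sa(S).\tag{4}$$

These are the minimum density [4], the Cheeger constant and the edge connectivity. They satisfy $2\lambda/n\le\delta\le h\le2\delta$.

## III. Problem Statement and Assumptions

Let $\mathcal C$ be the closed ball of radius $\rho\in(0,\pi/2)$ about $R_c$. Agent $i$ has a $C^2$ cost $f_i$ on an open set $\mathcal O\supset\mathcal C$. The agents must agree on the minimizer of $F:=\sum_if_i$ over $\mathcal C$. Our assumptions are those of [1], except that the graph need not be a tree.

**Assumption 1 (Topology).** $\mathcal G$ is connected.

**Assumption 2 (Costs and initial state).** On $\mathcal C$ we have $\operatorname{Hess}F\succeq\mu_FI$ and $\|\nabla f_i\|\le M$ for all $i$, where $\mu_F,M>0$. The minimizer $R^*$ is interior to $\mathcal C$, and every $R_i(0)$ lies in $\mathcal C$.

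**Assumption 3 (Boundary behavior).** Each $f_i$ has nonnegative outward radial derivative on $\partial\mathcal C$.

## IV. Protocol and Main Result

Write $x=(R_1,\dots,R_n)$ and $g_i:=\nabla f_i(R_i)$. The weighted form of the protocol of [1] is

$$\omega_i=\alpha\sum_ja_{ij}\operatorname{sgn}(e_{ij})-\gamma g_i,\qquad\alpha,\gamma>0.\tag{5}$$

We consider Filippov solutions [9] in the open subset of $\mathcal O^n$ where all edge distances are below $\pi$. The field is measurable and locally bounded. Hence local solutions exist, and a maximal solution that stays in a compact set is defined for all $t\ge0$.

Set $W:=\sum_{\mathcal E}a_{ij}d(R_i,R_j)$, which vanishes exactly at consensus. Let $\Delta:=\max_{i,j}d(R_i(0),R_j(0))$ and

$$\kappa:=\begin{cases}1,&\text{if $\mathcal G$ is a tree or }\rho\le\pi/4,\\ 7/6,&\text{otherwise.}\end{cases}$$

**Theorem 1 (Optimization on connected graphs).** Under Assumptions 1–3, protocol (5) has the following properties.

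(i) *Uniqueness and invariance.* Each $x(0)\in\mathcal C^n$ has exactly one maximal Filippov solution. It exists on $[0,\infty)$ and stays in $\mathcal C^n$.

(ii) *Finite-time consensus.* Suppose that

$$\frac\alpha\gamma>\frac{\kappa M}{\delta},\tag{6}$$

and put $\eta:=\alpha\delta/\kappa-\gamma M$. The first consensus time $T^*$ is finite, consensus holds for all $t\ge T^*$, and

$$T^*\le\frac{2\delta\,(\alpha W(0)+2\gamma nM\rho)}{\lambda\eta^2}.\tag{7}$$

If $\rho\le\pi/4$, then also

$$T^*\le\frac1\eta\min\Bigl\{\sqrt n\,\Delta,\ 2(2+\ln n)\tan\frac\rho2\Bigr\}.\tag{8}$$

If $\alpha/\gamma>\kappa nM/(2\lambda)$, then also

$$T^*\le\frac{\kappa^2nW(0)}{2\lambda(2\alpha\lambda-\kappa\gamma nM)}.\tag{9}$$

(iii) *Exponential optimization.* Under (6), the common attitude $\bar R$ has body velocity $-\frac\gamma n\nabla F(\bar R)$ after $T^*$, and

$$d(\bar R(t),R^*)\le d(\bar R(T^*),R^*)\,e^{-\gamma\mu_F(t-T^*)/n},\qquad t\ge T^*.$$

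(iv) *Sharpness.* If $\alpha/\gamma\ge M/\delta$, no solution leaves consensus. Conversely, for any $\mathcal G$, $\rho$, $M$ and any gains with $\alpha/\gamma<M/\delta$, there are costs satisfying Assumptions 2–3 for which a solution starts in consensus and leaves it.

On a unit-weight tree, $\kappa=\lambda=1$ and (9) is the settling bound of [1]. Thus Theorem 1 contains [1, Theorem 1].

**Corollary 1 (Optimal gain on trees).** Let $\mathcal G$ be a unit-weight tree, and let $k_*$ be the largest size of the smaller component left by deleting one edge. For every $\rho<\pi/2$, the gain ratio above which all solutions reach consensus and never leave it, for all admissible costs, is exactly

$$2Mk_*(n-k_*)/n.$$

This equals $nM/2$ only if some edge bisects the tree.

*Proof.* Every pair in $S\times S^c$ is separated by an edge leaving $S$. Hence $|S||S^c|\le a(S)k_*(n-k_*)$, with equality for the cut defining $k_*$. So $1/\delta=2k_*(n-k_*)/n$, and Theorem 1(ii) and (iv) apply. ∎

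One may ask only for *eventual consensus*, meaning consensus at all sufficiently large times, with earlier separations allowed. Eventual consensus also implies exponential convergence to $R^*$, by the proof of (iii).

**Theorem 2 (Eventual consensus).**

(a) For any $\mathcal G$, $\rho$, $M$ and any gains with $\alpha/\gamma<M/h$, there are costs satisfying Assumptions 2–3 for which no solution in $\mathcal C^n$ achieves eventual consensus.

(b) If $\mathcal G$ is a tree, Assumptions 2–3 hold and $\alpha/\gamma>M/h$, then every solution starting in $\mathcal C^n$ achieves eventual consensus.

**Remark 1 (Choosing the gain).** Any lower bound on $\delta$ can be used in (6). For example, the Rayleigh quotient of a centered indicator vector gives $\delta\ge\lambda_2/2$, where $\lambda_2$ is the algebraic connectivity.

## V. Proof of the Main Result

### A. Filippov structure and energy

Call a family $u=(u_{ij})$ of vectors on the edges *admissible at $x$* if $u_{ji}=-u_{ij}$, $\|u_{ij}\|\le1$, and $u_{ij}=\operatorname{sgn}(e_{ij})$ whenever $e_{ij}\ne0$. A *relaxed solution* is a locally absolutely continuous curve such that, for almost every $t$ and some admissible $u$,

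$$\omega_i=\alpha s_i-\gamma g_i,\qquad s_i:=\sum_ja_{ij}u_{ij}.\tag{10}$$

The set of right-hand sides of (10) is compact, convex and upper semicontinuous in $x$, and it contains the value (5). Every Filippov solution is therefore a relaxed solution, as in [1, Lemma 2(i)].

We repeatedly use the fact that an absolutely continuous function has zero derivative almost everywhere on its zero set.

**Lemma 1 (Energy and sliding motion).** Let $E:=\alpha W+\gamma\sum_if_i(R_i)$. Along a relaxed solution, almost everywhere,

$$\dot W=-\sum_is_i^\top\omega_i,\qquad\dot E=-\sum_i\|\omega_i\|^2.\tag{11}$$

At almost every time of consensus, all $\omega_i$ equal $-\frac\gamma n\nabla F(\bar R)$, and every cut $S$ satisfies

$$\gamma\Bigl\|\sum_{i\in S}\bigl(\nabla f_i-\tfrac1n\nabla F\bigr)(\bar R)\Bigr\|\le\alpha\,a(S).\tag{12}$$

*Proof.* Almost everywhere on $\{R_i=R_j\}$ we have $\omega_i=\omega_j$ and $\frac d{dt}d(R_i,R_j)=0$. Together with (1), this gives $\frac d{dt}d(R_i,R_j)=u_{ij}^\top(\omega_j-\omega_i)$ almost everywhere on every edge. Summing gives the first identity in (11), and (10) gives the second.

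At almost every time of consensus the velocities agree, and $\sum_is_i=0$ determines their common value. Summing (10) over $S$ and using $\|\sum_{i\in S}s_i\|\le a(S)$ gives (12). ∎

**Lemma 2 (Force identity).** Let $x\in\mathcal C^n$, let $u$ be admissible, let $p\in\mathbb R^4$, and let $K$ be a skew-symmetric $4\times4$ matrix. Then

$$\sum_i\langle p-Kq_i,\,q_is_i\rangle=\sum_{\mathcal E}a_{ij}\langle p,q_i+q_j\rangle\tan\frac{\vartheta_{ij}}2.\tag{13}$$

*Proof.* An edge with $q_i=q_j$ contributes zero to both sides. On any other edge, (2) gives $q_iu_{ij}+q_ju_{ji}=(q_i+q_j)\tan(\vartheta_{ij}/2)$. The terms containing $K$ are a multiple of $\langle Kq_i,q_j\rangle+\langle Kq_j,q_i\rangle=0$. ∎

### B. Cut dissipation bound

Fix a pole $p\in\mathbb S^3$ and let $\mathcal U_p:=\{q:\vartheta(q,p)\le\pi/4\}$. Write $q\in\mathcal U_p$ as

$$q=zp+bv,\qquad z=\cos r,\quad b=\sin r,\quad r=\vartheta(q,p),$$

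where $v\perp p$ is a unit vector, chosen arbitrarily if $b=0$. Primes and subscripts denote the same quantities for other points. Define

$$\Phi(q):=\cos(2b)\,p+\sin(2b)\,v,\qquad\tau(q,q'):=\tfrac12\vartheta(\Phi(q),\Phi(q')).$$

The map $\Phi$ is injective, so $\tau$ is a metric on $\mathcal U_p$. With $\zeta:=(1-\langle v,v'\rangle)/2\in[0,1]$, expanding $\langle\Phi(q),\Phi(q')\rangle$ gives

$$\sin^2\tau=(1-\zeta)\sin^2(b-b')+\zeta\sin^2(b+b').\tag{14}$$

We decompose $\tau$ into cuts by the classical random-hyperplane argument [10]. The use of such decompositions to find sparse cuts goes back to [11]. A uniformly random hyperplane through the origin separates $\Phi(q)$ from $\Phi(q')$ with probability $2\tau(q,q')/\pi$.

Thus, for $q_1,\dots,q_n\in\mathcal U_p$, there are numbers $m_S\ge0$ such that $\tau_{ij}:=\tau(q_i,q_j)$ is the sum of $m_S$ over the cuts separating $i$ and $j$. Some $m_S$ is positive unless all the points coincide. For vertex weights $w_i$, with $w(S):=\sum_{i\in S}w_i$, it follows that

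$$\sum_{\mathcal E}a_{ij}\tau_{ij}=\sum_Sm_S\,a(S),\qquad\sum_{i,k}w_iw_k\tau_{ik}=2\sum_Sm_S\,w(S)w(S^c).\tag{15}$$

**Lemma 3 (Comparison metric).** Let $q,q'\in\mathcal U_p$, with $\vartheta=\vartheta(q,q')$ and $\tau=\tau(q,q')$.

(a) $\tau\le\langle p,q+q'\rangle\tan(\vartheta/2)\le\vartheta$.

(b) If $\vartheta\le\pi/4$, then $\tau\ge\zeta(b+b')$.

(c) $N:=\|(1-\langle q,q'\rangle)p-z(q-q')\|\le\frac76\tau$.

*Proof.* (a) In polar coordinates about $p$, the round metric is $dr^2+\sin^2r\,\|dv\|^2$. One quarter of its pullback under $\Phi$ is

$$\cos^2r\,dr^2+\tfrac14\sin^2(2\sin r)\|dv\|^2\le\cos^2r\,\bigl(dr^2+\sin^2r\,\|dv\|^2\bigr),$$

because $2\sin r\le2r\le\pi/2$. The minimizing arc from $q$ to $q'$ lies in $\mathcal U_p$. Hence $\tau\le\int\cos r\,ds\le\vartheta$, where the integral is along that arc. The integral of the position vector along the arc is $(q+q')\tan(\vartheta/2)$. Taking its inner product with $p$ proves (a).

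(b) Put $B:=b+b'\le\sqrt2<\pi/2$, and suppose that $\tau<\zeta B$. By (14), $\sin^2\tau\ge\zeta\sin^2B>0$. Thus $0<\tau<B$, and $\psi(t):=\sin^2t/t$ satisfies $\psi(\tau)>\psi(B)$.

On the other hand, $(\ln\psi)''=t^{-2}-2\sin^{-2}t<0$ on $(0,\pi)$, and $\psi(\pi/4)=\psi(\pi/2)$. Since $\tau\le\pi/4$ by (a), concavity gives $\psi(\tau)\le\psi(\pi/2)$. It then gives

$$\psi(B)\ge\min\{\psi(\tau),\psi(\pi/2)\}=\psi(\tau),$$

a contradiction.

(c) We may assume $q\ne q'$. Put $C:=\langle q,q'\rangle=zz'+bb'\langle v,v'\rangle$. Expanding the norm,

$$\begin{aligned}N^2&=(1-C)(1-C+2zz')\\&=(1-bb'\langle v,v'\rangle)^2-(1-b^2)(1-b'^2)\\&=\|bv-b'v'\|^2-4\zeta(1-\zeta)b^2b'^2.\end{aligned}$$

Let $X\in[0,2]$ be the random variable equal to $(b-b')^2$ with probability $1-\zeta$ and to $(b+b')^2$ with probability $\zeta$. Put

$$t_1:=\mathbb EX=\|bv-b'v'\|^2>0,\qquad t_2:=\mathbb E[X^2]/t_1\in(0,2].$$

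Since $\operatorname{Var}X=16\zeta(1-\zeta)b^2b'^2$,

$$N^2=t_1-\tfrac14\operatorname{Var}X=t_1(1-t_2/4)+t_1^2/4.\tag{16}$$

For $t\in[0,2]$, the alternating Taylor series gives

$$\sin^2\sqrt t\ge t-\frac{t^2}3+\frac{2t^3}{45}-\frac{t^4}{315}\ge tQ(t),\qquad Q(t):=1-\frac t3+\frac{4t^2}{105}.$$

The polynomial $Q$ is convex. By (14) and Jensen's inequality for the law of $X$ reweighted by $X/t_1$,

$$\sigma:=\sin^2\tau\ge\mathbb E[XQ(X)]\ge t_1Q(t_2).$$

On $[0,2]$ we have $Q\ge Q(2)=17/35$, so $1/(4Q^2)<13/12$. Also,

$$13Q(t)-12(1-t/4)=1-\tfrac43t+\tfrac{52}{105}t^2\ge(1-\tfrac23t)^2\ge0.$$

Substituting $t_1\le\sigma/Q(t_2)$ into (16) therefore yields $N^2\le\frac{13}{12}(\sigma+\sigma^2)$.

Finally, let $H:=\tau^2/\sin^2\tau$. Its Maclaurin series has nonnegative coefficients, so $H\ge1+\tau^2/3+\tau^4/15$. Hence

$$5H^2-4H-4\tau^2\ge(1-\tau^2)^2+\tfrac2{45}\tau^4(5\tau^2-1)\ge0.$$

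For the last inequality, both terms are nonnegative if $\tau^2\ge1/5$. Otherwise the first exceeds $16/25$ and the second exceeds $-2/45$. It follows that

$$\sigma+\sigma^2=\tau^2(H+\tau^2)/H^2\le\tfrac54\tau^2.$$

Thus $N^2\le\frac{65}{48}\tau^2\le\frac{49}{36}\tau^2$. ∎

For points that are close together, we place the pole at their normalized Euclidean mean, a standard center for consensus on manifolds [12]. This choice loses nothing to curvature.

**Lemma 4 (Centered inequality).** Suppose $\vartheta_{ik}\le D\le\pi/4$ for all $i,k$. Let $w_i>0$ and $p:=\sum_iw_iq_i/\|\sum_iw_iq_i\|$. Then $r_i\le D$ for all $i$, $\sum_iw_ib_iv_i=0$, and

$$w(\mathcal V)\sum_iw_ib_i\le\sum_{i,k}w_iw_k\tau_{ik}.$$

*Proof.* We have $\langle\sum_kw_kq_k,q_i\rangle\ge w(\mathcal V)\cos D$ and $\|\sum_kw_kq_k\|\le w(\mathcal V)$, so $r_i\le D$. The vector $\sum_iw_ib_iv_i$ is the component of $\sum_iw_iq_i$ orthogonal to $p$, so it vanishes. By Lemma 3(b),

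$$\begin{aligned}\sum_{i,k}w_iw_k\tau_{ik}&\ge\tfrac12\sum_{i,k}w_iw_k(b_i+b_k)(1-\langle v_i,v_k\rangle)\\&=w(\mathcal V)\sum_iw_ib_i-\Bigl\langle\sum_iw_ib_iv_i,\sum_kw_kv_k\Bigr\rangle,\end{aligned}$$

and the last inner product is zero. ∎

The next lemma takes the place of the leaf argument in [1].

**Lemma 5 (Small forces require a sparse cut).** Let $x\in\mathcal C^n$ not be in consensus, and let $u$ be admissible. If $w_i>0$ and $w_i\ge\|s_i\|$ for all $i$, then some cut $S$ satisfies

$$a(S)\le2\kappa\,\frac{w(S)w(S^c)}{w(\mathcal V)}.\tag{17}$$

*Proof.* Suppose first that $\mathcal G$ is a tree. Let $S$ be one side of an edge with nonzero error. The sums of $s_i$ over $S$ and over $S^c$ both have norm $a(S)$. Hence

$$a(S)\le\min\{w(S),w(S^c)\}\le2w(S)w(S^c)/w(\mathcal V).$$

For other graphs, (15) shows that it suffices to find a pole $p$ with all $q_i\in\mathcal U_p$ and

$$\sum_{\mathcal E}a_{ij}\tau_{ij}\le\frac\kappa{w(\mathcal V)}\sum_{i,k}w_iw_k\tau_{ik}.\tag{18}$$

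If $\rho\le\pi/4$, then all $\vartheta_{ik}\le\rho\le\pi/4$, and we take the pole of Lemma 4. The component of $p$ orthogonal to $q_i$ has norm $b_i$. Lemma 3(a) and (13) with $K=0$ give

$$\sum_{\mathcal E}a_{ij}\tau_{ij}\le\sum_i\langle p,q_is_i\rangle\le\sum_iw_ib_i.$$

Lemma 4 now gives (18) with $\kappa=1$.

For general $\rho<\pi/2$, take $p=c$. For each $k$, define the skew-symmetric map $K_kq:=\langle q_k,q\rangle p-\langle p,q\rangle q_k$. Then

$$p-K_kq_i-z_iq_i=(1-\langle q_i,q_k\rangle)p-z_i(q_i-q_k),$$

which has norm at most $\frac76\tau_{ik}$ by Lemma 3(c). Since $q_i\perp q_is_i$, Lemma 3(a) and (13) give

$$\sum_{\mathcal E}a_{ij}\tau_{ij}\le\sum_i\langle p-K_kq_i-z_iq_i,\,q_is_i\rangle\le\tfrac76\sum_iw_i\tau_{ik}.$$

Averaging over $k$ with weights $w_k/w(\mathcal V)$ proves (18). ∎

### C. Proof of Theorem 1

*Step 1: Invariance.* We adapt the maximum-radius argument of [1] to relaxed solutions. Choose $\rho'\in(\rho,\pi/2)$ so that the closed ball of radius $\rho'$ lies in $\mathcal O$. Consider a relaxed solution up to the first time an agent reaches radius $\rho'$.

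Put $z_i:=\langle c,q_i\rangle>0$, $z:=\min_iz_i$ and $z_0:=\cos(\rho/2)$. The function $\langle c,q_ig_i\rangle$ is Lipschitz in $q_i$, and it is nonpositive on $\partial\mathcal C$ by Assumption 3. Between radii $\rho$ and $\rho'$ it is therefore at most $L(z_0-z_i)$ for some constant $L$.

For almost every $t$, all indices in $I:=\{i:z_i=z\}$ satisfy $\dot z_i=\dot z$. Sum the identity $2\dot z_i=\langle c,q_i(\alpha s_i-\gamma g_i)\rangle$ over $I$. A zero-error edge that meets $I$ lies inside $I$, and its two terms cancel. By (2), every other edge term is a positive multiple of $z_j-z\cos\vartheta_{ij}\ge0$. Therefore

$$2\dot z\ge-\gamma L(z_0-z)\quad\text{almost everywhere on }\{z<z_0\}.$$

Grönwall's inequality gives $(z_0-z)_+\equiv0$. Every relaxed solution thus stays in $\mathcal C^n$, and maximal Filippov solutions are global.

*Step 2: Uniqueness.* We use monotonicity in the ambient space, as in the uniqueness proof of [7]. By (2),

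$$q_iu_{ij}=\nu_{ij}+\Gamma(q_i,q_j),\qquad\Gamma(q,q'):=\frac{\sec(\vartheta/2)-1}{2\sin(\vartheta/2)}(q'-q)+\tan(\vartheta/2)\,q.$$

Here $\nu_{ij}:=(q_j-q_i)/\|q_j-q_i\|$ if $q_i\ne q_j$, and $\nu_{ij}:=q_iu_{ij}$ otherwise. In both cases $\nu_{ij}=-\nu_{ji}$ is a subgradient of the Euclidean norm at $q_j-q_i$. With $\Gamma(q,q):=0$, the map $\Gamma$ is Lipschitz, because its scalar coefficients are smooth in $\vartheta\in[0,\pi/2]$.

For two relaxed solutions, the contribution of the $\nu$ terms to $\frac d{dt}\sum_i\|q_i-q_i'\|^2$ is

$$-\alpha\sum_{\mathcal E}a_{ij}\bigl\langle(q_j-q_i)-(q_j'-q_i'),\ \nu_{ij}-\nu_{ij}'\bigr\rangle\le0.$$

The remaining terms are bounded by a constant times $\sum_i\|q_i-q_i'\|^2$. By Grönwall's inequality, relaxed solutions are unique. This proves (i), and shows that every relaxed solution starting in $\mathcal C^n$ is the Filippov solution.

*Step 3: Persistence of consensus and bound (8).* Let $p:=\sum_iq_i/\|\sum_iq_i\|$, take polar coordinates about $p$, and set

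$$V:=n-\Bigl\|\sum_iq_i\Bigr\|=\sum_i(1-\cos r_i).$$

Suppose that all $\vartheta_{ik}\le\pi/4$. By (13), Lemma 3(a), (15), and Lemma 4 with unit weights,

$$\sum_i\langle p,q_is_i\rangle\ge\sum_Sm_S\,a(S)\ge\frac\delta n\sum_{i,k}\tau_{ik}\ge\delta\sum_ib_i.$$

Also $\dot V=-\frac12\sum_i\langle p,q_i\omega_i\rangle$ and $|\langle p,q_ig_i\rangle|\le Mb_i$. At almost every such time, therefore,

$$\dot V\le-\tfrac12(\alpha\delta-\gamma M)\sum_ib_i.\tag{19}$$

If $V<1-\cos(\pi/8)$, then every $r_i<\pi/8$, so (19) applies whatever the value of $\rho$. Hence $V$ cannot leave zero when $\alpha\delta\ge\gamma M$. This proves the persistence claims in (ii) and (iv).

Now assume (6) and $\rho\le\pi/4$, so that (19) holds almost everywhere and $\eta=\alpha\delta-\gamma M$. From $\sum_ib_iv_i=0$ we get $\sum_ib_i\ge2\max_ib_i$, and thus

$$\Bigl(\sum_ib_i\Bigr)^2\ge2\sum_ib_i^2\ge2V.$$

Since $r_i\le\rho$ and $b_i=(1-\cos r_i)\cot(r_i/2)$ for $r_i>0$, we also have $\sum_ib_i\ge V\cot(\rho/2)$. With $Z:=\sqrt{8V}$ and $\ell:=4\tan(\rho/2)$, inequality (19) gives

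$$\dot Z\le-\eta\max\{1,Z/\ell\}\quad\text{almost everywhere on }\{Z>0\}.$$

Lemma 4 gives $r_i(0)\le\Delta/2$, so $Z(0)\le\sqrt n\,\Delta\le\sqrt n\,\ell$. Hence $T^*\le\sqrt n\,\Delta/\eta$. Moreover, $Z\le\ell$ after time $\ell\ln n/(2\eta)$, and $Z$ vanishes within a further time $\ell/\eta$. This proves (8).

*Step 4: Finite-time consensus on the whole ball.* Assume (6), and fix a time $t<T^*$ at which (10) and (11) hold. Apply Lemma 5 with

$$w_i:=(\|\omega_i\|+\gamma M)/\alpha\ge\|s_i\|.$$

Let $S$ be the resulting cut, and let $\Omega$ be the larger of the averages of $\|\omega_i\|$ over $S$ and over $S^c$. The right side of (17) increases with both $w(S)$ and $w(S^c)$. Therefore $\delta_S\le\kappa(\Omega+\gamma M)/\alpha$. As $\delta_S\ge\delta$,

$$\Omega\ge\alpha\delta_S/\kappa-\gamma M\ge\eta\,\delta_S/\delta.$$

Since $\min\{|S|,|S^c|\}\,\delta_S\ge\lambda/2$, the Cauchy–Schwarz inequality yields

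$$-\dot E=\sum_i\|\omega_i\|^2\ge\min\{|S|,|S^c|\}\,\Omega^2\ge\frac{\lambda\eta^2}{2\delta}.$$

Each $f_i$ varies by at most $2M\rho$ on $\mathcal C$, so $E$ can decrease by at most $\alpha W(0)+2\gamma nM\rho$. This proves (7).

For (9), put $\Sigma:=\sum_i\|s_i\|$. Apply Lemma 5 with $w_i=\|s_i\|+\varepsilon$ and let $\varepsilon\downarrow0$. Since $w(S)w(S^c)\le w(\mathcal V)^2/4$, we obtain $\Sigma\ge2\lambda/\kappa$ away from consensus. We can now argue as in [1]. By (10) and (11),

$$\dot W\le-\frac\Sigma n(\alpha\Sigma-\gamma nM)\le-\frac{2\lambda(2\alpha\lambda-\kappa\gamma nM)}{\kappa^2n}.$$

Integrating gives (9) and completes (ii).

*Step 5: Motion after consensus.* Lemma 1 identifies the common velocity. By (1) and (3),

$$\tfrac d{dt}d^2(\bar R,R^*)\le-\tfrac{2\gamma\mu_F}n\,d^2(\bar R,R^*),$$

which proves (iii).

*Step 6: Necessity of the gain.* Suppose $\alpha\delta<\gamma M$. Choose $S$ with $\delta_S=\delta$ and $|S|\ge|S^c|$. For $r=d(R,R_c)$ and $\varepsilon\in(0,1)$, put

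$$\varphi(r):=\sqrt{\varepsilon^2+r^2},\qquad\chi(r):=\frac\rho6\Bigl(\frac{2r}\rho-1\Bigr)_+^3.$$

Both define $C^2$ functions of $R$ near $\mathcal C$. On $\mathcal C$, the Hessian of $\varphi$ is positive definite and that of $\chi$ is positive semidefinite. Define

$$f_i:=M\varphi\quad(i\in S),\qquad f_i:=M\bigl(\chi-(1-\varepsilon)\varphi\bigr)\quad(i\notin S).$$

The radial derivatives lie in $[-M,M]$ on $\mathcal C$ and are positive at $r=\rho$. The sum $F$ is a combination of $\varphi$ and $\chi$ with positive coefficients, and its minimizer is $R_c$. Assumptions 2–3 therefore hold.

Start all agents at one point with $r=\rho/2$. The two sides of (12) at that point are

$$\frac{|S||S^c|}n(2-\varepsilon)\gamma M\varphi'(\rho/2)\qquad\text{and}\qquad\frac{|S||S^c|}n\,2\alpha\delta.$$

Since $\varphi'(\rho/2)\to1$ as $\varepsilon\downarrow0$, inequality (12) fails near that point when $\varepsilon$ is small. The solution cannot remain in consensus on any interval $[0,t]$ with $t>0$. This proves (iv). ∎

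### D. Proof of Theorem 2

(a) Choose $S$ with $|S|\le|S^c|$ and $a(S)=h|S|$. Take a smooth function $\beta$, supported in the interior of $\mathcal C$, with $\max\|\nabla\beta\|=\|\nabla\beta(R_c)\|=1$. Such a function is obtained by normalizing a bump function of small support and translating a point of largest gradient to $R_c$. With $\varphi$ as in Step 6, set

$$f_i:=\varepsilon M\varphi+(1-\varepsilon)M\beta\cdot\begin{cases}1,&i\in S,\\-|S|/|S^c|,&i\notin S.\end{cases}$$

Then $F=\varepsilon nM\varphi$, and Assumptions 2–3 hold with $R^*=R_c$. A solution in eventual consensus would converge to $R_c$ by Step 5. Passing to the limit in (12) would give $(1-\varepsilon)\gamma M\le\alpha h$, which is false for small $\varepsilon$.

(b) Away from consensus, let $S$ be the smaller side of an edge with nonzero error. Summing (10) over $S$ gives

$$\Bigl\|\sum_{i\in S}\omega_i\Bigr\|\ge\alpha a(S)-\gamma M|S|\ge|S|(\alpha h-\gamma M).$$

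Thus $\max_i\|\omega_i\|\ge\alpha h-\gamma M>0$ almost everywhere away from consensus.

By (11), $\sum_i\|\omega_i\|^2$ is integrable on $[0,\infty)$. Choose times $t_m\to\infty$, outside the exceptional null sets, at which it tends to zero. For large $m$ these are times of consensus. Lemma 1 gives $\nabla F(\bar R(t_m))\to0$, and (3) gives $\bar R(t_m)\to R^*$.

On a tree, the equations $\alpha\sum_ja_{ij}u_{ij}=\gamma(\nabla f_i-\frac1n\nabla F)(R)$ have a unique antisymmetric solution $u(R)$. For an edge with smaller side $S$,

$$\alpha\,a(S)\|u_{ij}(R)\|=\gamma\Bigl\|\sum_{k\in S}\bigl(\nabla f_k-\tfrac1n\nabla F\bigr)(R)\Bigr\|.$$

At $R^*$ this gives $\|u_{ij}\|\le\gamma M/(\alpha h)<1$. Hence $u(R)$ is admissible at $(R,\dots,R)$ for all $R$ in a small ball about $R^*$.

By (3), that ball is invariant under the flow of $-\frac\gamma n\nabla F$. For large $m$, moving all agents along this flow from $\bar R(t_m)$ therefore gives a relaxed solution. By Step 2, it coincides with $x$ on $[t_m,\infty)$. ∎

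**Remark 2 (Larger balls).** On a unit-weight cycle with $\rho\in(\pi/2,\pi)$, no gain suffices. Fix a unit vector $\xi$ and $\rho_1\in(\pi/2,\rho)$. Put $R_i=R_c\exp(t_i\xi^\wedge)$, with the $t_i$ equally spaced from $-\rho_1$ to $\rho_1$. Then $\operatorname{sgn}(e_{i,i+1})=\xi$ for all $i$ modulo $n$, so every $s_i$ vanishes.

Choose bump functions $\beta_i$ with disjoint supports near the points $R_i$ and with $\nabla\beta_i(R_i)=-\nabla\varphi(R_i)$. Set $f_i=\varepsilon'(\varphi+\beta_i-\beta_{i+1})$. For small $\varepsilon'>0$ these costs meet the conditions of Assumptions 2–3, and every $g_i$ vanishes. The configuration is a nonconsensus equilibrium for all $\alpha$ and $\gamma$.

## VI. Examples

Table I lists the thresholds for $\alpha/(\gamma M)$ with unit weights and even $n\ge4$. The condition of [1], applied to a spanning tree where necessary, requires $n/2$ in every row.

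**Table I.** Gain thresholds in units of $M$.

| Graph | Sufficient, $\rho<\pi/2$ | Exact, $\rho\le\pi/4$ ($1/\delta$) | Necessary for eventual consensus ($1/h$) |
|---|---|---|---|
| Star | $2-2/n$ | $2-2/n$ | $1$ |
| Path | $n/2$ | $n/2$ | $n/2$ |
| Cycle | $7n/24$ | $n/4$ | $n/4$ |
| Hypercube | $7/6$ | $1$ | $1$ |
| Complete | $7/(3n)$ | $2/n$ | $2/n$ |

Discarding edges can cost a factor of order $n$. A spanning tree of maximum degree $D$ has an edge, incident to a centroid, whose smaller side has at least $(n-1)/D$ vertices. By Theorem 2(a), that tree needs $\alpha/\gamma\ge M(n-1)/D$ in the worst case. On a bounded-degree expander, keeping all edges allows a ratio independent of $n$, by Remark 1.

The five-agent star simulated in [1] has $M=1.14$ and $\gamma=0.5$. The condition of [1] is $\alpha>1.425$, yet numerical agreement is reported there for $\alpha$ as low as $1$. Corollary 1 requires only $\alpha>0.912$, so it covers that whole range of gains for the continuous-time system.

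## VII. Conclusion

The signum–gradient protocol solves the distributed optimization problem on every connected undirected graph and every ball of radius below $\pi/2$. The optimal gain ratio for reaching consensus and never leaving it is $M/\delta$ on all trees, and on all graphs when $\rho\le\pi/4$. For graphs with cycles and $\pi/4<\rho<\pi/2$, we have shown only that it lies between $M/\delta$ and $7M/(6\delta)$. We do not know whether the lower value is correct in that range, and we have not treated sampled-data implementations.
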